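\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\codim}{codim}

\title{Flow-Controlled Parity Learning with Provably Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parity learning is the basic example of a learning problem that needs a large memory. Gaussian elimination learns an $n$-bit parity with about $n^2/4$ bits, and Raz proved that $\Omega(n^2)$ bits are necessary unless the number of samples is exponential. Whether elimination can be beaten by a constant factor has remained open. We approach this question through flow control, under which a task costs its memory summed over time. We prove that every learner with $2^{o(n)}$ samples needs cumulative memory $(1/6-o(1))n^3$, which matches elimination. Consequently, a server that divides $M\gg n^2$ bits among arriving parity tasks can solve $(6+o(1))M/n^3$ of them per time step and no more, and limiting the admission rate attains this capacity. We also prove that the peak memory $n^2/4$ is optimal among all learners with $O(n)$ samples. For $2^{o(n)}$ samples, we prove that it is optimal among affine learners, and we raise the general lower bound on peak memory to $(1/6-o(1))n^2$.
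\end{abstract}

\section{Introduction}
A learner that reads its data as a stream must decide what to remember. The standard test case for this constraint is parity learning, in which a secret $x\in\F^n$ is to be recovered from random linear equations. Resolving a conjecture of Steinhardt, Valiant and Wager \cite{svw}, Raz \cite{raz} showed that a learner needs either quadratic memory or exponentially many samples. The theorem started a large literature on memory--sample tradeoffs. It also yields an encryption scheme that is secure against attackers with bounded storage.

The theorem does not say whether the textbook algorithm is the best one. After $d$ independent equations, Gaussian elimination holds an affine subspace of codimension $d$, which takes about $d(n-d)$ bits. Its memory thus rises to $n^2/4$ and then falls. Raz's lower bound applies below $n^2/20$, and the largest constant that we can extract from later work is $1/12$, by optimizing the parameters in \cite{grt}. These bounds leave room for a learner that uses a third of the memory of elimination, for instance by choosing which equations to keep or by storing nonlinear summaries of them.

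Our starting point is a study of language model inference by Dong and Cao \cite{dongcao}. There, the memory of a request changes as the request ages. They show that a server is limited by the \emph{workload} of a request, which is its memory summed over its lifetime. They also show that admitting requests at a controlled rate keeps the memory in use below the rate times the workload. A run of Gaussian elimination is a request of this kind, with workload $\sum_d d(n-d)\approx n^3/6$. Flow control therefore lowers its cost from $n^2/4$ to $n^2/6$ bits per running task.

In inference, the workload of a request is given. In learning, it depends on the algorithm, so a matching converse must cover every algorithm. We prove such a converse by showing that a successful learner of small workload must pass through every stage of elimination and pay the full price of each. We obtain the following results.

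\begin{itemize}
\item We determine the cumulative memory of parity learning. It is $(1/6+o(1))n^3$ for every sample budget between $n+\lceil\sqrt n\rceil$ and $2^{o(n)}$. Below this threshold, the success probability is exponentially small (Theorem~\ref{thm:work}).
\item We determine the capacity of a server that divides $M\gg n^2$ bits among parity tasks. It is $(6+o(1))M/n^3$ tasks per time step. Flow control attains it, and no choice of learner, pausing rule or eviction rule exceeds it (Theorem~\ref{thm:flow} and Proposition~\ref{prop:capacity}).
\item We determine the peak memory of parity learning from $O(n)$ samples. It is $(1/4+o(1))n^2$ (Theorem~\ref{thm:peak}).
\item For peak memory with $2^{o(n)}$ samples, we prove the sharp constant $1/4$ for affine learners (Proposition~\ref{prop:affine}) and the constant $1/6$ for all learners (Theorem~\ref{thm:peak}). In this last regime we improve the known bound but do not close the gap.
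\end{itemize}

\subsection{Related Work}

\paragraph{Memory-Bounded Learning.} Following \cite{shamir,svw,raz}, lower bounds were proved for sparse parities \cite{krt} and for broad classes of learning problems \cite{raz2,grt,boy}. Recent work treats Boolean polynomials, noisy labels and quantum memory \cite{poly,lpn,quantum}. To our knowledge, none of these results identifies a leading constant for parity. The closest work is \cite{raz}, which simulates a general learner by one whose states are affine subspaces and then bounds the latter. Both steps lose a constant factor. We keep the idea of following a subspace along the computation, and Lemma~\ref{lem:tight} adapts Raz's Fourier argument. We remove the second loss with the polynomial method, in the manner of Dvir's proof of the finite field Kakeya conjecture \cite{dvir}. For learners of workload $O(n^3)$, we remove the first loss with the polynomial Freiman--Ruzsa theorem \cite{ggmt}.

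\paragraph{Cumulative Memory and Flow Control.} Alwen and Serbinenko \cite{as} introduced cumulative memory in cryptography, because peak memory overstates the cost of solving many instances. Beame and Kornerup \cite{bk} proved cumulative lower bounds for problems such as sorting and matrix multiplication. In inference scheduling, staggered starts and memory--time area bounds appear in \cite{fyz} as well as in \cite{dongcao}. Our admission rule and our accounting of server memory follow \cite{dongcao}. The lower bounds on learners are the new part.

\section{Model and Problem Formulation}

\subsection{Problem Formulation}
Logarithms are binary. A \emph{flat} is a nonempty affine subspace of $\F^n$. A \emph{hyperplane of} a flat $A$ is a subflat of dimension $\dim A-1$.

A \emph{task} has a uniformly random secret $x\in\F^n$. Its samples are $(a_t,\langle a_t,x\rangle)$, where the $a_t$ are independent and uniform in $\F^n$. A \emph{learner} keeps a binary string $S_t$, with $S_0$ empty. It computes $S_t$ as an arbitrary function of $t$, $S_{t-1}$ and the $t$-th sample. Based on $(t,S_t)$, it may halt and output a guess $\hat x$. It must halt at some time $\tau\le T$, where $T$ is its \emph{sample budget}. Computation is free, and the learner may consult a random tape at no charge.

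A \emph{server} runs a copy of one learner for each task. In slot $t$, a number $\xi_t$ of independent tasks join a queue, where the $\xi_t$ are i.i.d.\ with mean $\lambda$ and finite variance. Queued tasks use no memory. In each slot, the server may activate queued tasks and may give one sample to each task in any subset of the active ones. It may also evict a task, which erases its state. An evicted task restarts with fresh samples and a fresh tape, and each task is attempted at most $T$ times. The states of the active tasks, including those that halt in the current slot, must have total length at most $M$. The server's own bookkeeping is free, but learners cannot read it.

\subsection{Evaluation Metrics}

\paragraph{Memory.} The \emph{peak memory} and the \emph{workload} (or cumulative memory) of a run are
\[
P=\max_{t\le\tau}|S_t|,\qquad W=\sum_{t\le\tau}|S_t|.
\]
Both are random variables, so a learner may adapt its memory use to the data.

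\paragraph{Goodput.} Let $G_t$ be the number of tasks answered correctly by the end of slot $t$. The \emph{goodput} of the server is the long-run value of $G_t/t$. Its \emph{capacity} is the largest arrival rate at which the goodput can be $(1-o(1))\lambda$ as $n\to\infty$.

\section{Methodology}
We first describe the admission rule. We then treat learners that store linear equations, and finally arbitrary learners. All proofs are in Appendix~\ref{app}.

\subsection{Flow-Control for Parity Learning}
Suppose that a server starts a batch of eliminations together. They all reach their peak at about the same step, so the batch holds about $4M/n^2$ tasks and the goodput is about $4M/n^3$. If tasks start at a steady rate $b$, then about $b$ tasks of each age are present. The memory in use is then about $bn^3/6$, which permits $b\approx6M/n^3$. The question is whether a different learner or scheduler can do better.

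\subsection{Affine Learners}
Following \cite{raz}, call a learner \emph{affine} if, for each fixed tape, every pair $(t,S_t)$ carries a flat as its label, subject to two rules. The initial label is $\F^n$. After a sample $(a,y)$, the label that follows $A$ contains
\[
A_{a,y}=\{z\in A:\langle a,z\rangle=y\}.
\]
Such a learner may combine and discard equations in any way, and may encode them as it likes.

\begin{proposition}\label{prop:affine}
Suppose that an affine learner with sample budget $T\le2^n$ always has $P\le m$, and that its final label is a single point with probability at least $1/2$. Then
\[
m\ge\tfrac14(n-\log T)^2-O(n\log n).
\]
\end{proposition}

Thus no way of selecting among subexponentially many equations improves on elimination. We use the following version of elimination. Let $q=\lceil\sqrt n\rceil$. The learner stores the solution set of the samples seen so far and halts when this set is a point. It gives up if more than $q$ samples have been redundant. We show in the appendix that after $j\le n+q$ samples, its state has at most
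\[
f(j)=j\max\{n-j,0\}+(q+3)n
\]
bits. Put
\[
w=\sum_{j=1}^{n+q}f(j)=\frac{n^3}{6}+O(n^{5/2}),\qquad p=\max_jf(j)=\frac{n^2}{4}+O(n^{3/2}).
\]

\begin{algorithm}[t]
\caption{Flow-Controlled Parity Learning}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} admission rate $b>0$, not necessarily an integer.
\For{$t=1,2,\dots$}
\State Append the new tasks to the queue.
\State Activate the oldest queued tasks, up to $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ of them.
\State Give each active task one sample and update its solution set.
\State Release the tasks that are solved or have seen more than $q$ redundant samples.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:flow}
Let $n\ge2$, $b>\lambda$ and $bw+p\le M$. Then Algorithm~\ref{alg} never exceeds the memory limit, its expected queue length is bounded over time, and its goodput is almost surely at least $(1-2^{-q})\lambda$.
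\end{theorem}

\subsection{General Learners}
We now drop every restriction on what the learner stores. The next theorem is our main result.

\begin{theorem}\label{thm:work}
For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every learner with sample budget $T\le2^{cn}$ satisfies
\[
\PP\left(\hat x=x\ \text{ and }\ W\le(\tfrac16-\epsilon)n^3\right)\le2^{-cn}.
\]
\end{theorem}

Since the probability is exponentially small, a server cannot profit from restarting tasks until it sees a cheap run. This gives the converse of Theorem~\ref{thm:flow}.

\begin{proposition}\label{prop:capacity}
For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every learner with $T\le2^{cn}$ and every scheduling policy satisfy, almost surely,
\[
\limsup_{t\to\infty}\frac{G_t}{t}\le(6+\epsilon)\frac{M}{n^3}+2^{-cn}\lambda.
\]
\end{proposition}

Hence, when $M/n^2\to\infty$ and $n+q\le T\le2^{o(n)}$, the capacity is $(6+o(1))M/n^3$ and Algorithm~\ref{alg} attains it. The same argument bounds the peak memory of a single task.

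\begin{theorem}\label{thm:peak}
For every $\epsilon>0$ and $\Lambda\ge1$ there is $c>0$ such that, for all large $n$, every learner with sample budget $T\le2^{cn}$ satisfies
\begin{align}
\PP\left(\hat x=x,\ \ P\le(\tfrac14-\epsilon)n^2,\ \ W\le\Lambda n^3\right)&\le2^{-cn},\label{eq:peak4}\\
\PP\left(\hat x=x,\ \ P\le(\tfrac16-\epsilon)n^2\right)&\le2^{-cn}.\label{eq:peak6}
\end{align}
\end{theorem}

If $T\le\Lambda n$, the condition on $W$ in \eqref{eq:peak4} follows from the condition on $P$. So elimination has optimal peak memory among all learners with $O(n)$ samples.

The proofs follow one path through the learner together with a flat $A$. We maintain that the learner would succeed with noticeable probability from its current state if the secret were uniform on $A$. Each sample cuts $A$ by at most one equation, and at the end $A$ must be small. For each state, only few flats cannot be enlarged at an acceptable loss in success probability. If the states are short, a single low-degree polynomial vanishes on all of these exceptional flats. The path can avoid every flat on which that polynomial vanishes, because the polynomial has few linear factors. Hence the codimension of $A$ settles at a new maximum $d$ only when the state has about $d(n-d)$ bits.

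\section{Discussion}
We have shown that Gaussian elimination has optimal cumulative memory, including the leading constant, and that flow control turns this optimum into the capacity of a server. Three questions remain.

First, the peak constant for general learners with $2^{o(n)}$ samples lies between $1/6$ and $1/4$. By \eqref{eq:peak4}, a learner that beats $1/4$ must have workload $\omega(n^3)$. Our argument stops there because its strong enlargement step (Lemma~\ref{lem:rigid}) can be used only a bounded number of times. The nearly lossless step (Lemma~\ref{lem:tight}) has about $2^{d^2/2}$ exceptions, and the maximal subspaces of the quadric $x_1x_2+\dots+x_{2d-1}x_{2d}=0$ show that this count cannot be substantially reduced. Second, our server keeps a separate state for each task, and we do not know whether a joint encoding of different tasks can raise the capacity. Third, our results are asymptotic, and the constant $c$ in Theorem~\ref{thm:work} is extremely small. A proof with $c$ polynomial in $\epsilon$ would be of interest.

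\appendix
\section{Proofs}\label{app}
In the lower bounds, we fix the random tape to a value that maximizes the probability in question. The learner is then deterministic.

\subsection{Proof of Proposition \ref{prop:affine}}
The following lemma underlies all of our lower bounds.

\begin{lemma}\label{lem:mark}
Let $d,s\ge1$ be integers, and let $\mathcal F$ be a family of at most $(s/n)^d$ flats, each of codimension at least $d$. One can \emph{mark} a collection of flats so that:
\begin{enumerate}
\item[(i)] every member of $\mathcal F$ is marked, and $\F^n$ is not;
\item[(ii)] a flat that contains an unmarked flat is unmarked;
\item[(iii)] an unmarked flat has at most $s$ marked hyperplanes.
\end{enumerate}
We call $s$ the \emph{degree} of the marking.
\end{lemma}

\begin{proof}
We work in the formal polynomial ring $\mathcal R=\F[X_1,\dots,X_n]$, without the relations $X_i^2=X_i$. For a flat $A$, let $I(A)$ be the ideal generated by the affine forms that vanish on $A$. Substituting an affine parametrization of $A$ identifies $\mathcal R/I(A)$ with a polynomial ring in $\dim A$ variables, and it does not increase degrees.

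Polynomials of degree at most $s$ form a space of dimension $\binom{s+n}{n}$. For $A\in\mathcal F$, membership in $I(A)$ imposes at most $\binom{s+n-d}{n-d}$ linear conditions on this space. Moreover,
\[
\binom{s+n}{n}\Big/\binom{s+n-d}{n-d}=\prod_{i=n-d+1}^{n}\frac{s+i}{i}>\left(\frac sn\right)^d\ge|\mathcal F|.
\]
Hence some nonzero $g$ of degree at most $s$ lies in $I(A)$ for all $A\in\mathcal F$. Mark $A$ if and only if $g\in I(A)$.

Property (i) holds because $I(\F^n)=0$. Property (ii) holds because $A\subseteq A'$ implies $I(A')\subseteq I(A)$. If $A$ is unmarked, the image of $g$ in $\mathcal R/I(A)$ is nonzero and has degree at most $s$. Each marked hyperplane of $A$ gives a factor of degree one of this image, and distinct hyperplanes give distinct factors. Unique factorization proves (iii).
\end{proof}

Let $A$ be unmarked, let $x\in A$, and let $a$ be uniform. The flat $A_{a,\langle a,x\rangle}$ is either $A$ or a hyperplane of $A$ through $x$. Each such hyperplane occurs with probability $2^{-\dim A}$. Therefore
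\begin{equation}\label{eq:mark}
\PP_a\left(A_{a,\langle a,x\rangle}\text{ is marked}\right)\le s\,2^{-\dim A}.
\end{equation}

To prove the proposition, put $\ell=\lceil\log T\rceil+2$ and $d=\lfloor(n-\ell)/2\rfloor$. We may assume $d\ge1$, since otherwise the claim is trivial. Let $s=2^{n-d-\ell}$, and let $\mathcal F$ be the family of labels of codimension exactly $d$. Then $|\mathcal F|\le(T+1)2^{m+1}$.

Suppose that $|\mathcal F|\le(s/n)^d$, and apply Lemma~\ref{lem:mark}. The label always contains $x$, and its codimension grows by at most one per step. A run that ends at a point therefore visits $\mathcal F$. It follows that at some step it moves from an unmarked label of codimension less than $d$ to a marked label. By (ii) and \eqref{eq:mark}, each step does so with probability at most $s2^{-(n-d)}\le1/(4T)$. The run thus ends at a point with probability at most $1/4$, a contradiction. Hence
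\[
m\ge d(n-d-\ell-\log n)-\log(T+1)-1=\tfrac14(n-\log T)^2-O(n\log n).\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:flow}}
There are at most $2^{d(n-d)+d+2}$ flats of codimension $d$. The learner stores $d$ and the index of its flat, using at most $d(n-d)+3n$ bits. After $j$ samples, unless it gives up, we have $j-q\le d\le\min\{j,n\}$. Hence $d(n-d)\le j\max\{n-j,0\}+qn$, and the state has at most $f(j)$ bits. The learner halts within $n+q$ samples. It fails only if $a_1,\dots,a_{n+q}$ do not span $\F^n$, which has probability at most $2^n2^{-(n+q)}=2^{-q}$.

Any $\ell$ consecutive slots contain at most $b\ell+1$ activations. Since $f$ is unimodal, the set $J_u=\{j\in\{1,\dots,n+q\}:f(j)>u\}$ is an interval for each $u$. At any time, at most $b|J_u|+1$ tasks have an age in $J_u$. The memory in use is therefore at most
\[
\int_0^p\left(b|J_u|+1\right)du=bw+p\le M.
\]

The queue length satisfies $Q_t=\max\{Q_{t-1}+\xi_t-\lfloor bt\rfloor+\lfloor b(t-1)\rfloor,0\}$. Unrolling this recursion gives
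\[
Q_t\le1+\max_{0\le t'\le t}\sum_{i=t'+1}^t(\xi_i-b).
\]
The maximum of a random walk with drift $\lambda-b<0$ has mean at most $\operatorname{Var}(\xi_1)/(2(b-\lambda))$ \cite{kingman}, so $\E Q_t$ is bounded. The strong law of large numbers gives $Q_t/t\to0$ almost surely. Thus the first $(\lambda+o(1))t$ tasks have halted by slot $t$. They are answered correctly independently, each with probability at least $1-2^{-q}$. \qed

\subsection{Proof of Theorem \ref{thm:work}}

\paragraph{Programs and values.} A \emph{program} is a finite acyclic graph with a root. Each internal node has one outgoing edge for each sample $(a,y)$. Each leaf outputs a guess or declares failure. Each node $v$ has a \emph{size} $m(v)\ge0$, and we require that
\begin{equation}\label{eq:count}
\text{for every $m\ge0$, at most $2^{m+n}$ nodes have size at most $m$.}
\end{equation}
Take a learner with $T\le2^{n/2}$, and impose limits on $P$ and $W$, where the limit on $W$ is $O(n^3)$. Its nodes are the triples $(t,S_t,\sum_{i\le t}|S_i|)$ within the limits, and such a node has size $|S_t|$. Transitions that violate a limit go to one failure leaf of size zero. For large $n$, this is a program of depth at most $T$, and it succeeds exactly when the learner succeeds within the limits. If $W$ is not limited, we omit the third coordinate.

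Let $\phi_v(x)\in[0,1]$ be the probability of outputting $x$ when the program starts at $v$ and the secret is $x$. For a function $\phi$ and a flat $A$, write $\phi(A)$ for the average of $\phi$ over $A$. We call $\phi_v(A)$ the \emph{value} of $(v,A)$. The value of $(\text{root},\F^n)$ is the success probability. At a leaf, $\phi_v(A)\le2^{-\dim A}$.

\begin{lemma}\label{lem:step}
Let $v$ be an internal node. Let $A$ be unmarked in each of $j$ markings, all of degree at most $2^{\dim A-\rho}$, and suppose that $\phi_v(A)>j2^{-\rho}$. Then some sample $(a,y)$ leads to a node $v'$ such that $A_{a,y}$ is a flat, is unmarked in all $j$ markings, and satisfies $\phi_{v'}(A_{a,y})\ge\phi_v(A)-j2^{-\rho}$.
\end{lemma}

\begin{proof}
Draw $x$ uniformly from $A$ and $a$ uniformly from $\F^n$, and put $y=\langle a,x\rangle$. Given $(a,y)$, the point $x$ is uniform on $A_{a,y}$. Hence $\phi_v(A)=\E\,\phi_{v'}(A_{a,y})$. By \eqref{eq:mark}, outcomes that are marked in some marking contribute at most $j2^{-\rho}$ to this expectation. The best remaining outcome has the stated value.
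\end{proof}

\paragraph{Enlarging a flat.} The next two lemmas bound the number of flats that cannot be enlarged. Both concern an arbitrary function $\phi:\F^n\to[0,1]$. For $0<\theta<1$, call $A$ \emph{$\theta$-tight} if $\phi(A')<\phi(A)-\theta$ for every flat $A'\supsetneq A$.

\begin{lemma}\label{lem:tight}
At most $2^{d(d+3)/2}\theta^{-2d}$ flats of codimension $d$ are $\theta$-tight.
\end{lemma}

\begin{proof}
Let $N_j$ be the maximum, over flats $B$, of the number of $\theta$-tight flats $A\subseteq B$ with $\dim A=\dim B-j$. Then $N_0\le1$. Fix $j\ge1$ and a flat $B$ for which this family is nonempty, and identify $B$ with a vector space.

Let $u$ be the average of the functions $2^j\mathbf 1_A$ over the family. Tightness gives $\E_B[(u-1)\phi]>\theta$, so $\E_B(u-1)^2>\theta^2$. For a nontrivial character $\chi$ of $B$, let $\pi_\chi$ be the fraction of the family on which $\chi$ is constant. Then $|\hat u(\chi)|\le\pi_\chi$ and $\sum_\chi\pi_\chi=2^j-1$. By Parseval's identity, some $\chi$ has $\pi_\chi>\theta^22^{-j}$. One of the two hyperplanes on which $\chi$ is constant contains at least a $\theta^22^{-j-1}$ fraction of the family. Thus $N_j\le2^{j+1}\theta^{-2}N_{j-1}$, and the claim follows.
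\end{proof}

The second lemma has far fewer exceptions and gains many dimensions at once, but it loses more value. For $Y\subseteq\F^n$, let $\mathcal E(Y)=\sum_{h\in\F^n}|Y\cap(Y+h)|^2$ be its additive energy. Note that $\mathcal E(Y)\le|Y|^3$.

\begin{fact}\label{fact}
There is an absolute constant $C_0\ge1$ with the following property. If $K\ge2$, $Y\ne\emptyset$ and $\mathcal E(Y)\ge|Y|^3/K$, then some flat $U$ satisfies $|U|\le|Y|$ and $|Y\cap U|\ge K^{-C_0}|Y|$.
\end{fact}

This combines two published theorems. The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{tv} gives $Y'\subseteq Y$ with $|Y'|\ge K^{-O(1)}|Y|$ and $|Y'+Y'|\le K'|Y'|$, where $K'=K^{O(1)}$. The polynomial Freiman--Ruzsa theorem \cite{ggmt} covers such a set by at most $2(K')^{12}$ cosets of a subspace of size at most $|Y'|$. We take the coset that contains the most points of $Y'$.

\begin{lemma}\label{lem:rigid}
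For all $\beta,\sigma\in(0,1)$ there is $\sigma'=\sigma'(\beta,\sigma)>0$ such that the following holds for all large $n$ and every $\phi$. In any family of more than $2^{\beta n^2}$ flats with $\phi(A)\ge2^{-\sigma'n}$, some member $A$ lies in a flat $A'$ with
\[
\dim A'\ge\dim A+\beta n/2\qquad\text{and}\qquad\phi(A')\ge2^{-\sigma n}.
\]
\end{lemma}

\begin{proof}
Set
\[
C=3C_0+1,\quad\delta=\frac{\min\{\beta,\sigma\}}{2C+8},\quad L=2^{\delta n},\quad I=\lfloor1/\delta\rfloor+1,\quad\sigma'=\frac{\delta}{2^{I+1}}.
\]
Let $\alpha_0=2^{-\sigma'n}/2$ and $\alpha_{i+1}=\alpha_i^2/8$. Then $\alpha_i=8(\alpha_0/8)^{2^i}\ge1/L$ for all $i\le I$ and large $n$.

Let $\mathcal A_0$ consist of the members of the most common dimension $e$, and let $Z_0=\{z:\phi(z)\ge\alpha_0\}$. We construct families $\mathcal A_i\subseteq\mathcal A_0$ and sets $Z_i\subseteq Z_0$ with
\begin{equation}\label{eq:stage}
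|\mathcal A_i|\ge\frac{2^{\beta n^2-i(n+1)}}{n+1},\qquad|Z_i|\le\frac{2^n}{L^i},\qquad|A\cap Z_i|\ge\alpha_i|A|\ \text{ for all }A\in\mathcal A_i.
\end{equation}
These conditions hold for $i=0$, because $\phi(A)\ge2\alpha_0$. They cannot hold for $i=I$, because $Z_I$ would be empty. It therefore suffices to show that each stage $i<I$ yields either the conclusion or the next stage. Write $\mathcal A,Z,\alpha$ for $\mathcal A_i,Z_i,\alpha_i$.

\emph{Step 1: $Z$ is large.} Let $\kappa=\lceil\delta n\rceil$ and write $|Z|=2^{e+\zeta}$, so that $\zeta\ge-\kappa$. We claim that $|\mathcal A|\le2^{n(\zeta+2\kappa+2)}$. If $e\le\kappa$, this follows from $|\mathcal A|\le2^{n(e+1)}$. Otherwise put $r=e-\kappa$. Each $A\in\mathcal A$ has at least $2^r$ points in $Z$, so it contains at least $(2^{r-1})^r$ affinely independent $r$-tuples from $Z$. Each such tuple lies in at most $2^{n(\kappa+1)}$ flats of dimension $e$. Double counting gives
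\[
|\mathcal A|\le\left(|Z|/2^{r-1}\right)^r2^{n(\kappa+1)}\le2^{n(\zeta+2\kappa+2)}.
\]
Comparing with \eqref{eq:stage}, for large $n$ we obtain
\begin{equation}\label{eq:large}
|Z|\ge2^{e+(\beta-4\delta)n}.
\end{equation}

\emph{Step 2: removing structured pieces.} Start with $Y=Z$. While $\mathcal E(Y)>|Z|^3/L^3$, apply Fact~\ref{fact} with $K=L^3$ and remove the piece $Y\cap U$ from $Y$. At each such step $|Y|>|Z|/L$. So each piece has at least $|Z|/L^C$ points and lies in a flat $U$ with $|U|\le|Z|$. There are at most $L^C$ pieces. From now on, $Y$ denotes the final remainder, which satisfies $\mathcal E(Y)\le|Z|^3/L^3$.

\emph{Step 3: some $A\in\mathcal A$ has at least $\alpha|A|/2$ points in the pieces.} In this case, the flat $U$ of some piece satisfies $|A\cap U|\ge|A|/(2L^{C+1})$. Let $A'$ be the affine hull of $A\cup U$. Since $A$ and $U$ intersect,
\[
|A'|=\frac{|A||U|}{|A\cap U|}\le2L^{C+1}|Z|.
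\]
The flat $A'$ contains the whole piece, and $\phi\ge\alpha_0\ge1/L$ on the piece. Hence $\phi(A')\ge1/(2L^{2C+2})\ge2^{-\sigma n}$. By \eqref{eq:large}, we also have $\dim A'\ge e+(\beta-(C+4)\delta)n\ge e+\beta n/2$. This is the conclusion of the lemma.

\emph{Step 4: every $A\in\mathcal A$ has at least $\alpha|A|/2$ points in $Y$.} Here we intersect $Y$ with a translate, a device familiar from \cite{kk}. Let
\[
D=\{h:|Y\cap(Y+h)|>|Z|/L\}.
\]
The energy bound gives $|D|\le|Z|/L$. Consider the sets $Y\cap(z+D)$ for $z\in\F^n$ and the sets $Y\cap(Y+h)$ for $h\notin D$. There are at most $2^{n+1}$ of them, and each has size at most $|Z|/L$.

Fix $A\in\mathcal A$. There are at least $\alpha^2|A|^2/4$ pairs $(z,z')\in(A\cap Y)^2$. If at least half of them have $z+z'\in D$, then for some $z\in A$ the set $Y\cap(z+D)$ has at least $\alpha^2|A|/8$ points in $A$. Otherwise, since $z+z'$ takes at most $|A|$ values, for some $h\notin D$ the set $Y\cap(Y+h)$ has at least $\alpha^2|A|/8$ points in $A$.

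By pigeonhole, one set serves at least a $2^{-(n+1)}$ fraction of $\mathcal A$. Take this set as $Z_{i+1}$ and the flats that it serves as $\mathcal A_{i+1}$. They satisfy \eqref{eq:stage}.
\end{proof}

\paragraph{The memory profile.} We now show that a successful program has a path that pays for each stage of elimination.

\begin{lemma}\label{lem:profile}
For every $\epsilon\in(0,1/10)$ and $\Lambda\ge1$ there is $c\in(0,1/2)$ such that the following holds for all large $n$. Suppose that a program has depth at most $2^{cn}$ and success probability at least $2^{-cn}$, and that the sizes along every path sum to at most $\Lambda n^3$. Then some path from the root contains distinct nodes $v_d$, one for each integer $d$ with $\epsilon n<d\le(1-\epsilon)n$, such that
\[
m(v_d)\ge d(n-d)-\epsilon n^2.
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let
\[
\beta=\frac{\epsilon^2}{100},\quad k=\left\lfloor\frac{\epsilon n}{10}\right\rfloor,\quad\rho=\left\lfloor\frac{\epsilon n}{100}\right\rfloor,\quad\theta=2^{-\rho},\quad N=\left\lceil\frac{8\Lambda}{\beta^2}\right\rceil+1.
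\]
Put $\sigma_N=\epsilon/1000$. For $i=N-1,\dots,0$, put $\sigma_i=\frac12\min\{\sigma_{i+1},\sigma'(\beta,\sigma_{i+1})\}$. Let $c=\sigma_0$.

Call a node \emph{light} if its size is at most $\beta n^2$. Every path has at most $\Lambda n/\beta$ nodes that are not light. For $0\le i<N$, call a flat $A$ \emph{$i$-rigid at $v$} if $\phi_v(A)\ge2^{-2\sigma_in}$ and no flat $A'\supseteq A$ has both $\dim A'\ge\dim A+\beta n/2$ and $\phi_v(A')\ge2^{-\sigma_{i+1}n}$. Call it \emph{rigid at $v$} if it is $i$-rigid at $v$ for some $i$. By Lemma~\ref{lem:rigid}, at most $N2^{\beta n^2}$ flats are rigid at any one node.

\emph{Markings.} For each integer $d$ with $\epsilon n<d\le(1-\epsilon)n$, let $\mathcal F_d$ consist of the flats of codimension $d$ that are rigid at some node of size less than $d(n-d)-\epsilon n^2$. By \eqref{eq:count}, for large $n$,
\[
|\mathcal F_d|\le N2^{d(n-d)-\epsilon n^2+n+\beta n^2}\le\left(2^{n-d-\rho}/n\right)^d.
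\]
Lemma~\ref{lem:mark} gives a marking of degree $2^{n-d-\rho}$ for $\mathcal F_d$, which we call marking $d$.

Let $\mathcal F_0$ consist of the flats of codimension greater than $k$ that, at some light node $v$, are rigid, or are $\theta$-tight for $\phi_v$ and have codimension at most $2k$. By \eqref{eq:count} and Lemma~\ref{lem:tight}, for large $n$,
\[
|\mathcal F_0|\le2^{\beta n^2+n}\left(N2^{\beta n^2}+k2^{k(2k+3)+4k\rho}\right)\le2^{0.04\epsilon^2n^2}\le\left(2^{\lfloor\epsilon n\rfloor-\rho}/n\right)^k.
\]
Lemma~\ref{lem:mark} gives a marking of degree $2^{\lfloor\epsilon n\rfloor-\rho}$ for $\mathcal F_0$, which we call marking $0$. There are at most $n$ markings in total.

\emph{The path.} We maintain a node $v$, a flat $A$ and a record $R$. Initially $v$ is the root, $A=\F^n$ and $R=\lfloor\epsilon n\rfloor$. Between rounds, $\codim A\le R$, and $A$ is unmarked in marking $0$ and in every marking $d>R$. We stop when $R=\lfloor(1-\epsilon)n\rfloor$.

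Before we stop, $\dim A\ge n-R>\epsilon n$. So each marking named in the invariant has degree at most $2^{\dim A-\rho}$. A round begins by applying Lemma~\ref{lem:step} to these markings and updating $(v,A)$. Let $d\le R+1$ be the new codimension. We then apply the first rule that fits.
\begin{enumerate}
\item[(a)] If $d=R+1$ and $m(v)\ge d(n-d)-\epsilon n^2$, set $v_d=v$ and $R=d$.
\item[(b)] If $d=R+1$, or if $v$ is light and $d>2k$, make a \emph{jump}. The flat $A$ lies outside $\mathcal F_d$ in the first case and outside $\mathcal F_0$ in the second, so it is not rigid at $v$. If $i$ jumps have been made so far, replace $A$ by a flat $A'\supseteq A$ with $\dim A'\ge\dim A+\beta n/2$ and $\phi_v(A')\ge2^{-\sigma_{i+1}n}$.
\item[(c)] If $v$ is light and $k<d\le2k$, then $A\notin\mathcal F_0$, so $A$ is not $\theta$-tight. Replace it by a strictly larger flat whose value is smaller by at most $\theta$.
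\item[(d)] Otherwise, do nothing.
\end{enumerate}
Every rule preserves the invariant, by Lemma~\ref{lem:mark}(ii). We check by induction on the rounds that each of these operations is possible.

\emph{Fewer than $N$ jumps are made.} Let $\Phi=\max\{\codim A-k,0\}$, which starts at zero and is nonnegative. A jump starts from codimension greater than $2k$, and $k\ge\beta n/2$. So a round with a jump decreases $\Phi$ by at least $\beta n/2-1\ge\beta n/4$. Any other round increases $\Phi$ by at most one, and it can do so only if it uses rule (a) or ends at a node that is not light. There are at most $n+\Lambda n/\beta\le2\Lambda n/\beta$ such rounds. The number of jumps is therefore at most $8\Lambda/\beta^2<N$.

\emph{The value stays large.} Apart from jumps, a round loses at most $(n+1)2^{-\rho}$ in value. Over the whole path, these losses total at most $2^{cn}(n+1)2^{-\rho}\le2^{-\epsilon n/200}$. The value is at least $2^{-\sigma_0n}$ at the start, and at least $2^{-\sigma_in}$ just after jump $i$. So whenever exactly $i$ jumps have been made, the value is at least
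\[
2^{-\sigma_in}-2^{-\epsilon n/200}\ge2^{-2\sigma_in}\ge2^{-\epsilon n/500}.
\]
The first bound shows that the flat $A'$ in rule (b) exists, since $A$ is not $i$-rigid. The second shows that the value exceeds $n2^{-\rho}$, as Lemma~\ref{lem:step} requires. It also shows that $v$ is not a leaf before we stop, because a leaf would have value at most $2^{-\dim A}<2^{-\epsilon n}$.

The depth is finite, so the construction must stop with $R=\lfloor(1-\epsilon)n\rfloor$. By then rule (a) has defined every $v_d$, each in a different round.
\end{proof}

\paragraph{Completing the proof.} It suffices to prove Theorem~\ref{thm:work} with $3\epsilon$ in place of $\epsilon$, for $\epsilon<1/20$. Form the program with the limit $W\le(1/6-3\epsilon)n^3$, and take $c$ from Lemma~\ref{lem:profile} with $\Lambda=1$. If the program succeeded with probability at least $2^{-cn}$, the sizes along some path would sum to at least
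\[
\sum_{\epsilon n<d\le(1-\epsilon)n}\left(d(n-d)-\epsilon n^2\right)\ge\frac{n^3-n}{6}-(2\epsilon n+2)\epsilon n^2-\epsilon n^3\ge\left(\frac16-2\epsilon\right)n^3.
\]
Here we used that $d(n-d)\le\epsilon n^2$ for each omitted $d\in\{0,\dots,n\}$. This contradicts the limit on $W$. \qed

\subsection{Proof of Proposition \ref{prop:capacity}}
Choose $\epsilon'>0$ with $1/6-\epsilon'=1/(6+\epsilon)$. Let $c'$ be the constant of Theorem~\ref{thm:work} for $\epsilon'$, and put $c=c'/2$.

For each task, draw the samples and tapes of all $T$ possible attempts in advance. Call the task \emph{lucky} if one of these attempts, run to the end, is correct and has workload at most $n^3/(6+\epsilon)$. This event does not depend on the scheduling policy. Tasks are lucky independently, each with probability at most $T2^{-c'n}\le2^{-cn}$. Almost surely, at most $(2^{-cn}\lambda+o(1))t$ lucky tasks arrive by slot $t$.

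Every other correctly answered task occupies more than $n^3/(6+\epsilon)$ bit-slots, since each state of its final attempt is held for at least one slot. Only $Mt$ bit-slots are available by slot $t$. Hence
\[
G_t\le(6+\epsilon)\frac{Mt}{n^3}+\left(2^{-cn}\lambda+o(1)\right)t.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:peak}}
We may assume $\epsilon<1/6$. We prove each inequality with its own constant $c$ and take the smaller one.

For \eqref{eq:peak4}, form the program with the two stated limits, and apply Lemma~\ref{lem:profile} with $\epsilon/2$ in place of $\epsilon$. Success probability at least $2^{-cn}$ would give a node $v_{\lfloor n/2\rfloor}$ of size at least $(n^2-1)/4-\epsilon n^2/2$. This exceeds the limit on $P$.

For \eqref{eq:peak6}, form the program with the limit $P\le(1/6-\epsilon)n^2$. Let $d=\lfloor n/3\rfloor$, $\rho=\lfloor\epsilon n/2\rfloor$ and $\theta=2^{-\rho}$. Let $\mathcal F$ consist of the flats of codimension $d$ that are $\theta$-tight for some $\phi_v$. We have $d(n-3d/2)=n^2/6-O(n)$ and $3\rho d\le\epsilon n^2/2$. So \eqref{eq:count} and Lemma~\ref{lem:tight} give, for large $n$,
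\[
|\mathcal F|\le2^{(1/6-\epsilon)n^2+n+d(d+3)/2+2\rho d}\le\left(2^{n-d-\rho}/n\right)^d.
\]
Take a marking of degree $2^{n-d-\rho}$ for $\mathcal F$.

Suppose that the success probability exceeds $2^{-2n/3}+2T2^{-\rho}$. Starting from the root and $\F^n$, we maintain an unmarked flat of codimension less than $d$. In each round, we apply Lemma~\ref{lem:step}. If the new flat has codimension $d$, it is not $\theta$-tight because it is unmarked, and we enlarge it at a loss of at most $\theta$. Each round loses at most $2\cdot2^{-\rho}$. We therefore reach a leaf with value greater than $2^{-2n/3}$ and a flat of dimension greater than $2n/3$, which is impossible.

The success probability is thus at most $2^{-2n/3}+2T2^{-\rho}$. For $c=\epsilon/8$, $T\le2^{cn}$ and large $n$, this is at most $2^{-cn}$. \qed

\end{document}
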